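# How Many Reward Models Does Alignment with Heterogeneous Preferences Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $n$ user types labels every comparison, a policy can be aligned with their average reward directly, by discarding all disagreements, or indirectly, by training $n$ personalized reward models. We determine the tradeoff between these extremes. Consider smooth, nondegenerate, consistent methods that fit $d$ numbers per comparison. Under Bradley–Terry preferences with bounded rewards, we prove that their best asymptotic variance on a comparison is $(d/n^2)\,e^{\Theta(n/d)}$, up to constant factors. Polynomial variance therefore takes $\Theta(n/\log n)$ models, and matching the efficiency of personalization takes $\Theta(n)$. The $\Omega(n/\log n)$ requirement extends to every analytic preference model with positive derivative. A similar barrier applies to biased methods built from adaptive regressions, modeled as statistical queries. Under Bradley–Terry preferences with $n\ge1/\varepsilon$, accuracy $\varepsilon$ requires either $\varepsilon^{-1+o(1)}$ regressions or precision that is superpolynomial in $1/\varepsilon$.

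## 1 Introduction

People disagree about which responses are good, yet one policy often has to serve them all. Shirali et al. [1] model the population as $n$ *user types* and take the average reward across types as the objective. They find a tension even when every type labels every comparison. Under the Bradley–Terry model with more than three types, a consistent loss that trains only the policy must ignore every sample on which the types disagree. They conclude that one should instead train a reward model for each type.

Their theorem does not establish this conclusion, because it covers only methods with no auxiliary model. A single auxiliary output often removes an obstruction of this kind. For example, no loss elicits the variance of a distribution alone, but one can elicit it together with the mean [2, 3]. One might similarly hope that a few outputs tracking the amount of disagreement would put the discarded data to use. How many models are needed?

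We answer this question for smooth, nondegenerate methods, including joint and multi-stage training, that can fit each comparison separately. Under the Bradley–Terry model, a consistent method with $d$ outputs has asymptotic variance at least $\frac{d}{70n^2}e^{n/(10d)}$. This holds at *every* reward profile, even if the method is consistent only in an arbitrarily small neighborhood of that profile. Splitting the types into $d$ groups and training on within-group agreements attains the same order of exponent for bounded rewards.

We then examine two ways around this bound. The first is to change the preference model. For every analytic model with positive derivative, polynomial variance still requires $\Omega(n/\log n)$ outputs. For Thurstone's model, consistency alone requires that many. The second is to accept bias. Here we allow any algorithm that accesses the labels through adaptively chosen regressions of limited precision. Under the Bradley–Terry model, accuracy $1/n$ from inverse-polynomial precision requires $n^{1-o(1)}$ regressions.

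The main proof works with complex preference probabilities. Having few outputs forces the influence function of a method to match the gradient of the average reward on a complex variety of small codimension. That gradient has poles, which the variety must avoid. A maximum principle for the heat equation turns this avoidance into an exponential lower bound on the variance.

In summary, within these classes of methods, learning the average reward efficiently and accurately takes almost as many fitted outputs as learning the reward of every type.

## 2 Preliminaries

We use the full-information setting of [1, Section 6]. There are $n$ equally represented types, and type $u$ assigns reward $r^*([x,y];u)$ to response $y$ for prompt $x$. The optimal policy $\pi^*$ maximizes the expected average reward minus $\beta$ times the KL divergence from a reference policy $\pi_{\rm ref}$.

Fix a comparison $(x,y_1,y_2)$ and write $t_u=r^*([x,y_2];u)-r^*([x,y_1];u)$. The closed form of $\pi^*$ used in direct preference optimization [4] gives

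$$
\beta\log\frac{\pi^*(y_2\mid x)}{\pi_{\rm ref}(y_2\mid x)}-\beta\log\frac{\pi^*(y_1\mid x)}{\pi_{\rm ref}(y_1\mid x)}=\frac1n\sum_{u=1}^n t_u=:\theta .
$$

For a prompt with two responses, learning $\pi^*$ is thus equivalent to learning $\theta$.

**Preference Model.** Type $u$ prefers $y_2$ with probability $p_u=\sigma(t_u)$. Throughout, $\sigma:\mathbb R\to(0,1)$ is real analytic with $\sigma'>0$. We write $H=\sigma^{-1}$, so that $\theta(p)=\frac1n\sum_uH(p_u)$. The Bradley–Terry (BT) model is $\sigma(t)=1/(1+e^{-t})$.

**Data.** A sample is a vector $o\in\{0,1\}^n$ with independent coordinates $o_u\sim\mathrm{Bernoulli}(p_u)$. The expectation of any function of $o$ is a *multi-affine* polynomial in $p$, meaning that it has degree at most one in each variable.

## 3 Problem Formulation

A training loss sees a comparison through the values that the trained models assign to it. We count these values. As in [1], the models are flexible enough to fit each prompt separately. We study $N$ independent samples for one prompt with two responses, so our lower bounds apply to any method that must handle this simplest instance.

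**Definition 3.1 ($d$-output method).** Let $1\le d\le n$. A $d$-output method consists of an open set $W\subseteq\mathbb R^d$, an estimating function $m:\{0,1\}^n\times W\to\mathbb R^d$, and a readout $\psi:W\to\mathbb R$, with $m(o;\cdot)$ and $\psi$ of class $C^2$. It solves $\sum_{i=1}^N m(o^{(i)};\hat w)=0$ and reports $\hat\theta=\psi(\hat w)$.

Minimizing a smooth loss $l$, convex or not, is the case $m=\nabla_wl$. Multi-stage training corresponds to stacking the gradients of all stages. If a model enters only through its reward difference, that difference is its output. Direct alignment then has $d=1$, and averaging personalized rewards has $d=n$.

**Definition 3.2 (Regular consistency).** Let $g(p;w)=\mathbb E_p[m(o;w)]$. The method is *regularly consistent* on a nonempty open set $\Omega\subseteq\sigma(\mathbb R)^n$ if there is a continuous $w^*:\Omega\to W$ such that, for all $p\in\Omega$,

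$$
g(p;w^*(p))=0,\qquad J(p):=\partial_wg(p;w^*(p))\text{ is invertible},\qquad \psi(w^*(p))=\theta(p).
$$

For a loss, invertibility means that the population Hessian is nonsingular. By the implicit function theorem and the delta method, the empirical root near $w^*(p)$ satisfies $\sqrt N(\hat\theta-\theta)\Rightarrow\mathcal N(0,V(p))$, where

$$
V(p)=\mathrm{Var}_p\Big[\nabla\psi(w^*(p))^\top J(p)^{-1}m(o;w^*(p))\Big].
$$

We measure sample efficiency by $V$. As $\varepsilon\to0$, accuracy $\varepsilon$ at a fixed confidence level takes on the order of $V(p)/\varepsilon^2$ samples.

## 4 Consistent Alignment with Few Reward Models

### 4.1 Grouped Agreement

We can interpolate between direct and personalized training by applying the agreement loss of [1] within groups. Partition the types into nonempty groups $G_1,\dots,G_d$ of size at most $\lceil n/d\rceil$, and set

$$
l(o;w)=-\sum_{j=1}^d\Big[\mathbb 1\{o_{G_j}=\mathbf 1\}\log\sigma(w_j)+\mathbb 1\{o_{G_j}=\mathbf 0\}\log\sigma(-w_j)\Big],\qquad \psi(w)=\frac1n\sum_jw_j .
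$$

Model $j$ learns the total reward of group $j$ from the samples on which that group is unanimous.

**Proposition 4.1.** *Under BT, grouped agreement is regularly consistent on $(0,1)^n$, with*

$$
V(p)=\frac1{n^2}\sum_{j=1}^d\Big(\prod_{u\in G_j}\frac1{p_u}+\prod_{u\in G_j}\frac1{1-p_u}\Big).
$$

All proofs are in the appendix.

### 4.2 A Matching Lower Bound

Grouped agreement looks wasteful. Its models share no information, and each discards most of the data. Our main result shows that no other use of $d$ outputs improves the order of its worst-case exponent.

**Theorem 4.2.** *Under BT, every $d$-output method that is regularly consistent on $\Omega$ satisfies, at every $p\in\Omega$,*

$$
V(p)\ \ge\ \frac{d}{70\,n^2}\exp\Big(\frac1{10d}\sum_{u=1}^n\big(1+|t_u|\big)\Big).
$$

Let $V^*(n,d,R)$ be the infimum of the worst-case variance over $t\in[-R,R]^n$, among $d$-output methods that are regularly consistent on a neighborhood of these profiles. On this set, both $1/p_u$ and $1/(1-p_u)$ are at most $e^{1+R}$. The two results therefore combine as follows.

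**Corollary 4.3.** *Under BT, for all $1\le d\le n$ and $R\ge0$,*

$$
\frac{d}{70n^2}\,e^{(1+R)n/(10d)}\ \le\ V^*(n,d,R)\ \le\ \frac{2d}{n^2}\,e^{2(1+R)n/d}.
$$

*For fixed $R$, variance polynomial in $n$ is attainable if and only if $d=\Omega(n/\log n)$. The $O(1/n)$ variance of personalization is attainable if and only if $d=\Omega(n)$.*

### 4.3 Why the Variance Is Exponential

The proof has two steps. First, the influence function of a method is determined by $2d$ numbers. Many reward profiles must therefore share one influence function, whose gradient has to be correct at all of them. This step works for every $\sigma$.

**Lemma 4.4.** *Suppose a $d$-output method is regularly consistent on $\Omega$. For a dense set of $p\in\Omega$, there are a real multi-affine polynomial $f$ and a $C^1$ submanifold $S\subseteq\Omega$ through $p$, of dimension at least $n-2d$, such that*

$$
\mathrm{Var}_p[f(o)]=n^2V(p)\qquad\text{and}\qquad \partial_uf(P)=H'(P_u)\quad\text{for all }P\in S\text{ and all }u .
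$$

Under BT, the gradient condition reads $P_u(1-P_u)\,\partial_uf(P)=1$. These polynomial equations have a large set of complex solutions, and no solution has a coordinate equal to $0$ or $1$.

The second step shows that such a set can exist only if $f$ has a large norm. For $f(x)=\sum_{A\subseteq[n]}c_A\prod_{u\in A}x_u$, write $\|f\|^2=\sum_{A\ne\emptyset}|c_A|^2$. Let $E_1(y)=\int_y^\infty e^{-v}\,dv/v$ be the exponential integral.

**Lemma 4.5.** *Let $Y\subseteq\mathbb C^n$ be an irreducible algebraic variety through $0$ of codimension at most $k$, where $1\le k\le2n$. Let $f$ be multi-affine, $a\in\mathbb C^n$, and $L\ge2$. Suppose that, for all $x\in Y$ and all $u$,*

$$
x_u\ne a_u\qquad\text{and}\qquad |x_u-a_u|^{-2}\le L\big(1+|\partial_uf(x)|^2\big).
$$

*Then*

$$
L\big(n+25\|f\|^2\big)\ \ge\ \frac ke\exp\Big(\frac1k\sum_{u=1}^nE_1\big(\tfrac{25}{24}|a_u|^2\big)\Big).
$$

For intuition, run Brownian motion on $Y$. A planar Brownian motion comes within $\delta$ of a given point by time one with probability of order $1/\log(1/\delta)$. The variety restricts only $k$ directions of motion, so it can hold back only about $k$ coordinates. Some coordinate should thus come within $e^{-\Omega(n/k)}$ of its pole, where $\nabla f$ is exponentially large. The proof makes this precise through a maximum principle, which also handles singular points of $Y$.

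## 5 Beyond Bradley–Terry

The barrier is not specific to the logistic function. What matters is that $H$ is unbounded on a bounded interval, so $H'$ cannot be a polynomial.

**Theorem 5.1.** *Let $\sigma:\mathbb R\to(0,1)$ be real analytic with $\sigma'>0$, and consider a $d$-output method that is regularly consistent on $\Omega$.*

1. *If $H'$ is not a rational function, then $d\ge\dfrac{n\log2-2}{2\log(6n^3)}$.*
2. *If $H'$ is rational, then for every $R$ there is $c=c(\sigma,R)>0$ such that $n^2V(p)\ge c\,e^{cn/d}-n$ at every $p\in\Omega$ with $\max_u|t_u|\le R$.*

*In both cases, polynomial variance at bounded rewards requires $d=\Omega(n/\log n)$.*

In Thurstone's model, $\sigma$ is the standard normal distribution function. Then $H'(P)\sim1/\big(P\sqrt{2\log(1/P)}\big)$ as $P\to0$, so $H'$ is not rational. No method with $o(n/\log n)$ outputs is regularly consistent for this model, whatever its variance.

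## 6 Approximate Alignment with Few Regressions

So far we have required exact consistency and smoothness. We now drop both and use the statistical query model [5]. A regression trained on a bounded target $\phi(o)$ returns the mean of that target up to a fitting error $\tau$. Averaging samples achieves error $\tau$ with about $1/\tau^2$ of them.

**Definition 6.1 (Regression scheme).** Let $0<\tau\le1$. A $(d,\tau)$-scheme is a possibly randomized algorithm that adaptively chooses $\phi_1,\dots,\phi_d:\{0,1\}^n\to[-1,1]$, receives answers $v_i$ with $|v_i-\mathbb E_p\phi_i|\le\tau$, and outputs $\hat\theta$. It is *$\varepsilon$-accurate* if $|\hat\theta-\theta|\le\varepsilon$ with probability at least $2/3$, for every BT profile $t\in[-1,1]^n$ and every valid, possibly randomized, rule for answering.

Allowing bias does reduce the number of regressions, provided that they are very precise.

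**Proposition 6.2.** *For every $n$ and $0<\varepsilon\le1/2$, there are $\varepsilon$-accurate schemes with*

1. *$d=\min\{n,\lceil12/\varepsilon^2\rceil\}$ and $\tau=\varepsilon/12$;*
2. *$d=\lceil\log_2(8/\varepsilon)\rceil$ and $1/\tau=\exp\big(O(\log^2(1/\varepsilon))\big)$.*

The first scheme personalizes on a subsample of types. The second corrects for heterogeneity with higher and higher moments, in the spirit of the first-order correction of [1]. Its quasi-polynomial cost cannot be avoided.

**Theorem 6.3.** *There is an absolute constant $K_0$ with the following property. If $n\ge1/\varepsilon$ and $K:=1/(d\varepsilon)\ge K_0$, then every $\varepsilon$-accurate $(d,\tau)$-scheme satisfies*

$$
\frac d\tau\ \ge\ \exp\Big(\frac{\log^2K}{200}\Big).
$$

Fix $\gamma\in(0,1)$ and let $n\ge1/\varepsilon$. As $\varepsilon\to0$, the required precision is therefore $1/\tau=\exp(\Theta(\log^2(1/\varepsilon)))$ throughout the range $\lceil\log_2(8/\varepsilon)\rceil\le d\le\varepsilon^{-1+\gamma}$.

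The case $\varepsilon=1/n$ is the scale at which a single type affects the objective. There, $1/\tau=\mathrm{poly}(n)$ forces $d\ge n\,e^{-O(\sqrt{\log n})}$.

The proof hides parities of random signs in the rewards. Every regression is close to a low-degree polynomial in these signs, even when it is chosen adaptively. A small number of such polynomials cannot determine the total reward.

## 7 Related Work

Closest to our work, Shirali et al. [1] introduce the setting, give the agreement loss, and prove that consistent direct losses discard disagreements. They do not bound the variance or prove a lower bound for methods with auxiliary models. Other work studies what anonymous comparisons fail to reveal [6, 7], and how repeated comparisons [8] or response times [9] help to recover the average reward. In our setting the data already identify every type's reward difference, and the obstacle is the number of fitted quantities.

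Elicitation complexity counts the outputs that a consistent loss needs [2, 3], and can be traded against the number of observations entering each loss term [10]. Dimitriadis et al. [11] exhibit an efficiency gap between losses and estimating equations. Under BT our target needs only one output for consistency. Theorem 4.2 shows that it needs nearly $n$ outputs for polynomial variance, for losses and estimating equations alike.

Several of our tools have precedents. Forcing a large critical set from a small description is a technique from algebraic complexity [12]. Davis [13] used Brownian motion to study omitted values, and Klartag [14] used martingales confined to complex-analytic sets. The dimension count in Theorem 5.1 follows the spirit of Smolensky [15]. The repeated Cauchy–Schwarz step in Theorem 6.3 is the method of Babai, Nisan and Szegedy [16] and of Viola and Wigderson [17].

## 8 Discussion and Conclusion

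Our bounds count the quantities that are trained. They do not prevent these quantities from sharing a backbone, or from being fitted one at a time to save memory. They also assume no known relation among the types' rewards. If the rewards lie in a known low-dimensional family, consistency is no longer required on an open set of profiles, and fewer outputs may suffice.

Two gaps remain. The constants in the exponents of Corollary 4.3 differ, and we do not know whether grouped agreement is exactly optimal. For approximate alignment with polynomial precision and $n\ge1/\varepsilon$, we only place the number of regressions between $\varepsilon^{-1+o(1)}$ and $O(\min\{n,\varepsilon^{-2}\})$.

In summary, a few auxiliary models cannot resolve the tension between regular consistency and sample efficiency. Under BT with bounded rewards and a polynomial variance budget, each model can account for logarithmically many user types, and no more.

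## A Additional Statements

We use three standard facts.

**Fact A.1 [18].** The singular points of an irreducible variety $Y\subseteq\mathbb C^n$ form a proper algebraic subset. If a polynomial $q$ does not vanish identically on $Y$, then $Y\setminus\{q=0\}$ is dense in $Y$ in the Euclidean topology.

**Fact A.2 [19].** The real points of a complex variety of dimension $j$ form a finite union of real manifolds of dimension at most $j$. Consequently, if an algebraic set $X\subseteq\mathbb C^n$ contains a $j$-dimensional $C^1$ submanifold of $\mathbb R^n$ through $p$, then some irreducible component of $X$ through $p$ has complex dimension at least $j$.

**Fact A.3.** For $y>0$, we have $0<E_1(y)\le\log(1+1/y)\le1/y$. Also, $E_1(1)>0.219$.

## B Missing Proofs

### Proof of Proposition 4.1

Let $A_j=\prod_{u\in G_j}p_u$ and $B_j=\prod_{u\in G_j}(1-p_u)$. The $j$th coordinate of $m=\nabla_wl$ is

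$$
m_j=-\mathbb 1\{o_{G_j}=\mathbf 1\}\,\sigma(-w_j)+\mathbb 1\{o_{G_j}=\mathbf 0\}\,\sigma(w_j).
$$

Its mean vanishes exactly at $w_j^*=\log(A_j/B_j)=\sum_{u\in G_j}t_u$, so $\psi(w^*)=\theta$. At this point $J$ is diagonal, and both $J_{jj}$ and $\mathrm{Var}_p[m_j]$ equal $A_jB_j/(A_j+B_j)$. Since the groups are independent, $n^2V=\sum_j(1/A_j+1/B_j)$. ∎

### Proof of Lemma 4.4

The function

$$
g(P;w)=\sum_o m(o;w)\prod_uP_u^{o_u}(1-P_u)^{1-o_u}
$$

is multi-affine in $P$ and equals $m(o;w)$ at $P=o$. By the implicit function theorem, $w^*$ is $C^2$. Define

$$
\lambda(p)=-n\,J(p)^{-\top}\nabla\psi(w^*(p)),\qquad f_p(P)=\lambda(p)^\top g(P;w^*(p)).
$$

Then $f_p$ is multi-affine and $\mathrm{Var}_p[f_p(o)]=n^2V(p)$.

Differentiating $g(p;w^*(p))=0$ gives $\partial_uw^*=-J^{-1}\partial_{P_u}g$. Differentiating $\psi(w^*(p))=\theta(p)$ then gives

$$
H'(p_u)=n\,\nabla\psi^\top\partial_uw^*=(\partial_uf_p)(p)\qquad\text{for all }p\in\Omega. \tag{1}
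$$

The polynomial $f_p$ depends on $p$ only through the $C^1$ map $p\mapsto(w^*(p),\lambda(p))\in\mathbb R^{2d}$. The rank of this map is lower semicontinuous and takes finitely many values, so it is locally constant on a dense open set.

For $p$ in that set, the constant rank theorem shows that the fiber through $p$ is locally a $C^1$ manifold $S$ of dimension at least $n-2d$. Every $P\in S$ has $f_P=f_p$. Applying (1) at $P$ proves the claim with $f=f_p$. ∎

### Proof of Lemma 4.5

**Notation.** For a complex subspace $T\subseteq\mathbb C^n$, let $\Delta_T\varphi$ be the trace on $T$ of the complex Hessian $(\partial_u\bar\partial_v\varphi)_{u,v}$, viewed as a Hermitian form. Thus $\Delta:=\sum_u\partial_u\bar\partial_u=\Delta_T+\Delta_{T^\perp}$. Write $\partial_A=\prod_{u\in A}\partial_u$, and set

$$
s_0=\tfrac{24}{25},\qquad M=L(n+25\|f\|^2),\qquad \eta=s_0k/M .
$$

Since $M\ge2n\ge k$, we have $\eta\le s_0$. For $s\in[\eta,s_0]$, define

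$$
\Phi(s,x)=\sum_uE_1\Big(\frac{|x_u-a_u|^2}s\Big),\qquad Q(s,x)=\sum_{A\ne\emptyset}|A|\,s^{|A|-1}|\partial_Af(x)|^2,
$$

$$
U(s,x)=\Phi(s,x)-k\log(s/\eta)-\eta L\big(n+Q(s,x)\big).
$$

These functions are smooth for $x$ in a neighborhood of $Y$. We will show that $U\le0$ on $[\eta,s_0]\times Y$.

**Step 1: The initial time.** For $x\in Y$, Fact A.3 and the hypothesis give

$$
\Phi(\eta,x)\le\eta\sum_u|x_u-a_u|^{-2}\le\eta L\Big(n+\sum_u|\partial_uf(x)|^2\Big)\le\eta L\big(n+Q(\eta,x)\big).
$$

Hence $U(\eta,\cdot)\le0$ on $Y$.

**Step 2: A differential inequality.** Let $T$ have codimension at most $k$. Direct differentiation shows that, for $\zeta\in\mathbb C\setminus\{0\}$,

$$
\partial_sE_1(|\zeta|^2/s)=\partial_\zeta\bar\partial_\zeta E_1(|\zeta|^2/s)=s^{-1}e^{-|\zeta|^2/s}.
$$

So $\partial_s\Phi=\Delta\Phi$, and the complex Hessian of $\Phi$ is diagonal with entries in $[0,1/s]$. It follows that

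$$
(\partial_s-\Delta_T)\Phi=\Delta_{T^\perp}\Phi\le k/s .
$$

Since $f$ is multi-affine, $\Delta|\partial_Af|^2=\sum_{v\notin A}|\partial_{A\cup\{v\}}f|^2$. Summing over $A$ gives

$$
\Delta Q=\sum_{|A|\ge2}|A|(|A|-1)s^{|A|-2}|\partial_Af|^2=\partial_sQ .
$$

The complex Hessian of $Q$ is positive semidefinite, because $Q$ is a positive combination of squared moduli of holomorphic functions. Therefore $(\partial_s-\Delta_T)Q=\Delta_{T^\perp}Q\ge0$. Combining the two bounds,

$$
(\partial_s-\Delta_T)U\le0. \tag{2}
$$

**Step 3: The maximum principle.** By Fact A.1, choose a polynomial $q$ that vanishes on the singular points of $Y$ but not on all of $Y$. Then $Y^\circ=Y\setminus\{q=0\}$ is a complex manifold that is dense in $Y$. For $\gamma>0$, define on $[\eta,s_0]\times Y^\circ$

$$
U_\gamma=U+\gamma\big(\log|q(x)|-|x|^2-(n+1)s\big).
$$

On $Y$, Fact A.3 gives

$$
U\le\Phi\le\sum_u\log\big(1+L+L|\partial_uf|^2\big)=O\big(\log(2+|x|)\big).
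$$

Thus $U_\gamma\to-\infty$ as $|x|\to\infty$ or $q(x)\to0$, and $U_\gamma$ attains its maximum at some $(s^*,x^*)$.

Suppose that $s^*>\eta$, and let $T$ be the tangent space of $Y^\circ$ at $x^*$. Maximality in time gives $\partial_sU_\gamma\ge0$. By the holomorphic chain rule, the complex Hessian of a function restricted to $Y^\circ$ is its ambient complex Hessian restricted to $T$. Maximality in space therefore gives $\Delta_TU_\gamma\le0$.

On the other hand, $\log|q|$ has zero complex Hessian near $x^*$, and $\Delta_T|x|^2=\dim T\le n$. By (2), $(\partial_s-\Delta_T)U_\gamma\le-\gamma<0$, a contradiction.

So $s^*=\eta$, and Step 1 gives $U_\gamma\le\gamma\sup_{x\in\mathbb C^n}(\log|q(x)|-|x|^2)$. The supremum is finite. Letting $\gamma\to0$ yields $U\le0$ on $[\eta,s_0]\times Y^\circ$, and continuity extends this to $[\eta,s_0]\times Y$.

**Step 4: Evaluation at the origin.** Since $js_0^{j-1}\le\sum_{i=0}^{j-1}s_0^i\le25$, we have $Q(s_0,0)\le25\|f\|^2$. The inequality $U(s_0,0)\le0$ now implies

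$$
\sum_uE_1(|a_u|^2/s_0)\le k\log(M/k)+\eta M\le k\log(M/k)+k .
$$

Rearranging proves the lemma. ∎

### Proof of Theorem 4.2

Both sides of the inequality are continuous in $p$, so we may take $p$, $f$ and $S$ from Lemma 4.4. The algebraic set

$$
X=\{P\in\mathbb C^n:\ P_u(1-P_u)\,\partial_uf(P)=1\text{ for all }u\}
$$

contains $S$. By Fact A.2, it has an irreducible component $Y$ through $p$ of codimension at most $2d$.

Change coordinates by

$$
x_u=\frac{P_u-p_u}{\sqrt{p_u(1-p_u)}},\qquad \tilde f(x)=f(P). \tag{3}
$$

At $P=o$, the $x_u$ are independent with mean zero and variance one. Hence $\|\tilde f\|^2=\mathrm{Var}_p[f(o)]=n^2V(p)$. On $Y$, the defining equations become

$$
\partial_u\tilde f(x)=\frac1{x_u+e^{t_u/2}}-\frac1{x_u-e^{-t_u/2}}, \tag{4}
$$

and neither denominator vanishes.

The two poles in (4) are at distance at least $2$. Let $a_u$ be one closest to the origin, so $|a_u|^2=e^{-|t_u|}$. If $|x_u-a_u|<1$, the other pole is at distance at least $1$ from $x_u$. In all cases, then, $|x_u-a_u|^{-1}\le1+|\partial_u\tilde f(x)|$. So Lemma 4.5 applies with $L=2$ and $k=2d$.

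Evaluating (4) at $x=0$ shows that each linear coefficient of $\tilde f$ is at least $2$. Thus $n\le\|\tilde f\|^2/4$, and the lemma gives

$$
50.5\,n^2V(p)\ \ge\ \frac{2d}e\exp\Big(\frac1{2d}\sum_u\omega(|t_u|)\Big),\qquad\omega(t):=E_1\big(\tfrac{25}{24}e^{-t}\big).
$$

We have $\omega(0)\ge E_1(1)-\frac1{24e}>\frac15$. For $t\ge0$, we also have $\omega'(t)=\exp(-\frac{25}{24}e^{-t})>\frac15$. Therefore $\omega(t)\ge(1+t)/5$. Since $50.5\,e/2<70$, the theorem follows. ∎

### Proof of Theorem 5.1

Take $p$, $f$ and $S$ from Lemma 4.4.

**Part 1.** Let $j=\dim S\ge n-2d$. After reordering coordinates, the projection of $S$ onto the first $j$ coordinates contains an open box.

Since $H'$ is analytic and not rational, the univariate functions $P^\alpha H'(P)^\nu$, for integers $\alpha\ge0$ and $\nu\in\{0,1\}$, are linearly independent on every interval. Hence the products

$$
\prod_{u\le j}P_u^{\alpha_u}H'(P_u)^{\nu_u},\qquad\sum_u\alpha_u\le n^3,\quad\nu\in\{0,1\}^j,
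$$

are linearly independent on $S$. On $S$ we may replace $H'(P_u)$ by $\partial_uf(P)$. Each product is thus the restriction of a polynomial in $n$ variables of degree at most $n^3+n^2$. Comparing dimensions,

$$
2^j\frac{n^{3j}}{j!}\le2^j\binom{n^3+j}j\le\binom{n^3+n^2+n}n\le\frac{(n^3+n^2+n)^n}{j!}.
$$

So $2^j\le(1+2/n)^j(3n^3)^{n-j}\le e^2(3n^3)^{n-j}$. Multiplying by $2^{n-j}$ gives $2^n\le e^2(6n^3)^{2d}$, as claimed.

**Part 2.** Write $H'=H_1/H_0$ with coprime polynomials. Since $H$ is unbounded on the bounded interval $\sigma(\mathbb R)$, its derivative is not a polynomial and has a pole $\zeta\in\mathbb C$. There is a constant $C\ge1$ such that

$$
|P-\zeta|^{-1}\le C\big(1+|H'(P)|\big)\qquad\text{for all }P\in\mathbb C\text{ with }H_0(P)\ne0 .
$$

Indeed, this holds near $\zeta$ because of the pole, and the left side is bounded elsewhere.

The equations $H_0(P_u)\partial_uf(P)=H_1(P_u)$, $u\in[n]$, define an algebraic set containing $S$. By coprimality, $H_0(P_u)\ne0$ on this set. Fact A.2 gives a component $Y$ through $p$ of codimension at most $2d$.

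Use the coordinates (3), with $a_u=(\zeta-p_u)/\sqrt{p_u(1-p_u)}$. On $Y$ we get $|x_u-a_u|^{-1}\le C(1+|\partial_u\tilde f(x)|)$, so Lemma 4.5 applies with $L=2C^2$. If all $|t_u|<R+1$, the $|a_u|$ are bounded in terms of $\sigma$ and $R$. Each $E_1$ term is then at least some $\kappa(\sigma,R)>0$, and

$$
2C^2\big(n+25n^2V(p)\big)\ge\tfrac2e\,e^{\kappa n/(2d)}.
$$

By density and continuity, this holds at every $p\in\Omega$ with $\max_u|t_u|\le R$. Rearranging proves the claim. ∎

### Proof of Proposition 6.2

Sample $n'=\min\{n,\lceil12/\varepsilon^2\rceil\}$ types without replacement. Their average reward difference is within $\varepsilon/2$ of $\theta$ with probability at least $2/3$. This is trivial if $n'=n$ and follows from Chebyshev's inequality otherwise. It remains to estimate the subsample average within $\varepsilon/2$.

**Part 1.** Query each $o_u$, clip the answer to $[\sigma(-1),\sigma(1)]$, apply $H$, and average. Since $H$ is $6$-Lipschitz on this interval, $\tau=\varepsilon/12$ suffices.

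**Part 2.** Put $z_u=2p_u-1\in[-\frac12,\frac12]$ and $D=\lceil\log_2(8/\varepsilon)\rceil$. We have $t_u=2\sum_{j\text{ odd}}z_u^j/j$, and truncating at degree $D$ costs at most $2^{1-D}\le\varepsilon/4$.

Let $e_j$ be the elementary symmetric polynomials on the subsample, and let $G(\zeta)=1+\sum_{j=1}^De_j(z)\zeta^j$. This polynomial agrees with $\prod_u(1+z_u\zeta)$ through degree $D$. So for odd $j\le D$, the coefficient $c_j$ of $\zeta^j$ in $\log G$ is $\sum_uz_u^j/j$.

For $1\le j\le\min\{D,n'\}$, query $e_j(2o-1)/\binom{n'}j$, whose mean is $e_j(z)/\binom{n'}j$. Form the corresponding estimate $\hat G$, and let $\hat c_j$ be the coefficients of $\log\hat G$. On the disc $|\zeta|\le1/(4n')$,

$$
|G-1|\le e^{1/8}-1<0.14,\qquad|\hat G-G|\le\tau(e^{1/4}-1)<0.3\,\tau .
$$

The logarithm is $2$-Lipschitz within distance $1/2$ of $1$, so $|\log\hat G-\log G|\le\tau$ on this disc. Cauchy's estimate gives $|\hat c_j-c_j|\le\tau(4n')^j$.

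Output $\frac2{n'}\sum_{j\le D,\ j\text{ odd}}\hat c_j$. With $\tau=\varepsilon(4n')^{-D}/(8D)$, the additional error is at most $\varepsilon/4$, and $\log(1/\tau)=O(\log^2(1/\varepsilon))$. ∎

### Proof of Theorem 6.3

Write $z_u=2p_u-1$, $h(z)=\log\frac{1+z}{1-z}$, and $F(z)=\sum_uh(z_u)=n\theta$. Let $k$ be the largest even integer with $256^{k+1}\le K^{1/4}$. We take $K_0$ large enough that $k\ge2$. Set

$$
\rho=K^{-1/4},\qquad\delta=\frac1{4(k+1)},\qquad\ell=\lceil n\varepsilon\rceil,\qquad\Lambda=\frac1{2n\varepsilon}.
$$

Since $n\varepsilon\ge1$, we have $\frac12\le\Lambda\ell\le1$.

**Step 1: A random population.** Form $\lfloor n/\ell\rfloor\ge dK/4$ disjoint blocks of $\ell$ types. For each block $B$, draw independent uniform signs $b_{B1},\dots,b_{Bk}$. We define the profile $z$ together with an auxiliary point $y\in\mathbb R^n$. Types outside the blocks have $z_u=y_u=0$. Each $u\in B$ is independently passive or active:

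- With probability $1-\rho$, it is *passive*. Then $z_u=y_u$ equals $\delta$ times a sum of $k+1$ fresh uniform signs.
- With probability $\rho$, it is *active*. Draw signs $\chi_{u0},\dots,\chi_{uk}$ uniformly subject to having product $1$, and set

$$
z_u=\delta\Big(\chi_{u0}+\sum_{j=1}^k\chi_{uj}b_{Bj}\Big),\qquad y_u=\chi_{u0}/4 .
$$

Always $|z_u|\le\frac14$, so $|t_u|<1$. Let $\mathcal C$ denote all of this randomness except $b$. Given $\mathcal C$, the point $y$ is fixed, $b$ is uniform, and $z$ is affine in $b$.

Given $(b,z)$, the variables $y_u-z_u$ are independent. We claim that

$$
\mathbb E[y_u-z_u\mid b,z]=0,\qquad\mathbb E[(y_u-z_u)^2\mid b,z]\le\frac\rho8\le\frac\rho4(1-z_u^2). \tag{5}
$$

To see this, fix $b$. For an active type, the $k+1$ signs summed in $z_u$ are uniform on a parity class, and hence exchangeable. Given $z_u$, the mean of $\chi_{u0}$ is therefore $4z_u$. So $y_u$ has conditional mean $z_u$ and conditional variance at most $1/16$.

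A parity class has probability $1/2$, so the active law of $z_u$ is at most twice the passive law. The conditional probability of being active is thus at most $2\rho$. This proves (5).

**Step 2: The total reward has small correlation with low-degree polynomials.** We show that

$$
\mathbb E_{\mathcal C}\sup_{f}\Big|\mathbb E_b\,e^{i(\Lambda F(z)-f(b))}\Big|\le\exp\big(-dK^{1/4}/32\big), \tag{6}
$$

where $f$ ranges over real polynomials of degree less than $k$.

Fix $\mathcal C$, and view $b$ as $k$ independent columns $b_{\cdot1},\dots,b_{\cdot k}$. Take independent copies $b^0$ and $b^1$. For $\nu\in\{0,1\}^k$, let $b^\nu$ take its $j$th column from $b^{\nu_j}$. Applying Cauchy–Schwarz once per column gives, for any real function $\Psi$,

$$
\big|\mathbb E\,e^{i\Psi(b)}\big|^{2^k}\le\mathbb E\exp\Big(i\sum_\nu(-1)^{|\nu|}\Psi(b^\nu)\Big). \tag{7}
$$

Take $\Psi=\Lambda F-f$. Every monomial of $f$ misses a column, so $f$ cancels from the alternating sum. The remaining expectation factors over blocks.

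The contribution of block $B$ to the alternating sum vanishes unless $b^1_{Bj}=-b^0_{Bj}$ for all $j$, an event of probability $2^{-k}$. To compute it on this event, define

$$
\Gamma(v)=\sum_{s\in\{\pm1\}^k}\Big(\prod_js_j\Big)\,h\Big(v+\delta\sum_js_j\Big).
$$

The function $\Gamma$ is odd, because $h$ is odd and $k$ is even. Passive types contribute zero. Since $\prod_{j\ge1}\chi_{uj}=\chi_{u0}$, each active $u\in B$ contributes

$$
\Lambda\Big(\prod_jb^0_{Bj}\Big)\chi_{u0}\,\Gamma(\delta\chi_{u0})=\Lambda\Big(\prod_jb^0_{Bj}\Big)\,a,\qquad a:=\Gamma(\delta).
$$

Now $2a=\Gamma(\delta)-\Gamma(-\delta)$ is a central difference of $h$ of order $k+1$ and step $2\delta$. It equals $(2\delta)^{k+1}h^{(k+1)}(\xi)$ for some $|\xi|\le\frac14$. Moreover,

$$
h^{(k+1)}(\xi)=k!\big[(1+\xi)^{-(k+1)}+(1-\xi)^{-(k+1)}\big]\in\big[2\,k!,\ 2\,k!\,(4/3)^{k+1}\big].
$$

Using $(j/e)^j\le j!\le j^j$ and $j(e/4)^j\le1$ with $j=k+1$, we obtain $8^{-(k+1)}\le a\le1$.

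Let $N_B\sim\mathrm{Binomial}(\ell,\rho)$ count the active types in $B$, so that $\Lambda N_Ba\le1$. The factor of block $B$ in (7) is

$$
1-2^{-k}\big(1-\cos(\Lambda N_Ba)\big)\le\exp\big(-2^{-k}(\Lambda N_Ba)^2/4\big).
$$

Taking $2^k$th roots bounds the supremum in (6) by $\prod_Be^{-X_B}$, where $X_B=4^{-(k+1)}(\Lambda N_Ba)^2\in[0,1]$. The $X_B$ are independent, and Jensen's inequality gives

$$
\mathbb EX_B\ge\tfrac14\rho^2\,256^{-(k+1)}\ge\tfrac14K^{-3/4}.
$$

Finally, $\mathbb Ee^{-X_B}\le1-\frac12\mathbb EX_B\le\exp(-K^{-3/4}/8)$. There are at least $dK/4$ blocks, which proves (6).

**Step 3: Regressions are nearly low-degree.** Let $g_i(z)$ be the mean of the $i$th query. In the *real experiment*, we answer $v_i=g_i(z)+\tau\xi_i$, where the $\xi_i$ are independent with density $\kappa(\xi)=\max\{1-|\xi|,0\}$. These answers are valid. Fix the scheme's internal randomness so that it succeeds in this experiment with probability at least $2/3$. Extend the scheme arbitrarily to all real answer sequences.

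Let $f_i$ be the Taylor polynomial of $g_i$ of degree $k-1$ centered at $y$. In the *polynomial experiment*, we instead answer $v_i=f_i(z)+\tau\xi_i$.

To compare the experiments, expand

$$
g_i\big(z+s(y-z)\big)=\sum_As^{|A|}\,\partial_Ag_i(z)\prod_{u\in A}(y_u-z_u).
$$

The value $f_i(z)$ is the Taylor polynomial of this function of $s$, of degree $k-1$ and centered at $s=1$, evaluated at $s=0$. The identity $\sum_{j'<k}(-1)^{j'}\binom j{j'}=(-1)^{k-1}\binom{j-1}{k-1}$ for $j\ge1$ gives

$$
f_i(z)-g_i(z)=(-1)^{k-1}\sum_{|A|\ge k}\binom{|A|-1}{k-1}\partial_Ag_i(z)\prod_{u\in A}(y_u-z_u).
$$

In the real experiment, the past answers depend only on $z$ and the answer noise. So (5) and the conditional independence remain valid after conditioning on these answers as well. This conditioning fixes $g_i$, and the products above are then orthogonal. The conditional second moment of $f_i(z)-g_i(z)$ is therefore at most

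$$
\sum_{|A|\ge k}4^{|A|}\Big(\frac\rho4\Big)^{|A|}\big(\partial_Ag_i(z)\big)^2\prod_{u\in A}(1-z_u^2)\ \le\ \rho^k\,\mathbb E_p[\phi_i^2]\ \le\ \rho^k,
$$

by Parseval's identity for the product distribution of $o$.

Shifting $\kappa$ by $v$ changes it by at most $|v|$ in total variation. Coupling the answers one at a time, the two experiments differ in total variation by at most

$$
\frac1\tau\sum_{i=1}^d\mathbb E_{\rm real}\big|f_i(z)-g_i(z)\big|\le\frac{d\rho^{k/2}}\tau. \tag{8}
$$

**Step 4: Conclusion.** Consider

$$
Z=e^{i\Lambda(F(z)-n\hat\theta)}\,\mathbb 1\{v\in[-2,2]^d\}.
$$

In the real experiment the indicator is always one, and on success the phase has absolute value at most $\frac12$. Hence $\operatorname{Re}\mathbb E_{\rm real}Z\ge\frac23\cos\frac12-\frac13>\frac14$.

In the polynomial experiment,

$$
\big|\mathbb E[Z\mid\mathcal C]\big|\le\tau^{-d}\int_{[-2,2]^d}\Big|\mathbb E_b\,e^{i\Lambda F(z)}\prod_{j=1}^d\kappa\Big(\frac{v_j-f_j(z)}\tau\Big)\Big|\,dv .
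$$

For fixed $\mathcal C$ and $v$, each $f_j(z)$ is a polynomial in $b$ of degree less than $k$. The function $\kappa$ is the characteristic function of the Fejér probability density. The product is therefore an average of functions $e^{-if(b)}$ with $f$ real and $\deg f<k$. Combining this with (6) and (8),

$$
\frac14\le\frac{2d\rho^{k/2}}\tau+\Big(\frac4\tau\,e^{-K^{1/4}/32}\Big)^d. \tag{9}
$$

Since $k>\frac{\log K}{4\log256}-3$, we have $\rho^{k/2}=K^{-k/8}\le\exp(-\log^2K/180)$ for large $K$. If $d/\tau<\exp(\log^2K/200)$, both terms on the right of (9) tend to zero as $K\to\infty$, uniformly in the other parameters. This contradicts (9) once $K\ge K_0$. ∎
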